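\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sv}{\varsigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Lipschitz Continuous Near-Optimal Hankel-Norm Approximation\\
of Stable Descriptor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Hankel-norm approximation with $r$ finite poles attains the
smallest possible error $\sv_{r+1}$, but it depends discontinuously on the
system. For $0<\eps\le1$, we construct a single reduction map, defined for all
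c-stable descriptor systems, that has error at most $(1+\eps)\sv_{r+1}$ and is
globally Lipschitz continuous in the Hankel semi-norm. The Lipschitz constant
depends only on $r$ and $\eps$; our bound for it is doubly exponential in $r$.
For a Lipschitz family of such systems over a convex subset of $\R^d$, a second
construction increases the Lipschitz constant of the family only by a factor
$O(d^7\eps^{-4}\log(2dr/\eps))$. In both cases, with a suitable feed-through
term, the $\mathcal H_\infty$ error exceeds the sum of the neglected Hankel
singular values by at most $2r(1+\eps)\sv_{r+1}$. Scalar examples show that a
Lipschitz map can avoid neither the tolerance $\eps$ nor a term of order
$r\sv_{r+1}$.
\end{abstract}

\section{Introduction}

Models of circuits, flows and constrained mechanical structures often take the
form of descriptor systems
\begin{align}\label{eq:desc}
E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
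\end{align}
with real coefficients, $n$ generalized states, $m$ inputs and $p$ outputs. We
assume that \eqref{eq:desc} is c-stable: the pencil $\lambda E-A$ is regular and
its finite eigenvalues have negative real parts. The transfer function splits as
\[
G(s)=C(sE-A)^{-1}B+D=G_{sp}(s)+P(s),
\]
where $G_{sp}$ is stable and strictly proper and $P$ is a polynomial. Model
reduction replaces $G$ by a transfer function $\hat G$ of small order. In
practice it is applied to a perturbed $G$, because of measurement, discretization
or an earlier reduction. One therefore wants $\hat G$ to be both accurate and
insensitive to changes of $G$.

Accuracy in the Hankel semi-norm is settled by the theory of Adamjan, Arov and
Krein \cite{AAK} and Glover \cite{Glo}. Benner and Werner \cite[Theorem~2]{BW}
construct a c-stable generalized Hankel-norm approximation (GHNA) of order
$r+\ell_\infty$ with
\begin{align}\label{eq:BW}
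\|G-\hat G\|_H=\sv_{r+1}(G),\qquad
\|G-\hat G\|_\infty\le2\sum_{k>r}\sv_k(G).
\end{align}
Here the $\sv_k(G)$ are the proper Hankel singular values and $\ell_\infty$ is
the number of non-zero improper ones. A suitable feed-through term removes the
factor $2$ \cite{Glo}.

Less is known about sensitivity. For scalar functions, the best approximation is
continuous, in suitable norms, where $\sv_{r+1}$ is simple; see Hayashi,
Trefethen and Gutknecht \cite{HTG} and Chui and Li \cite{CL}. It can jump where
singular values meet. Yu and Townsend \cite{YT} adapt Glover's formulas to
clustered singular values and analyze the resulting order and error. The
stability of near-best approximations is also a subject of its own \cite{ART}.
For generalized rational functions in $C[0,1]$, Ryutin \cite{Ryu} showed that
uniformly continuous selections with error factor $1+\eps$ do not exist in
general for small $\eps$. We know of no uniform Lipschitz estimate in the
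literature for near-optimal Hankel-norm approximation of fixed order.

This paper has three contributions. Throughout, $r\ge1$ and $0<\eps\le1$.
\begin{enumerate}
\item We construct a map $G\mapsto\hat G$ on all c-stable systems, with reduced
order at most $r+\ell_\infty$, such that
\[
\|G-\hat G\|_H\le(1+\eps)\sv_{r+1}(G),\qquad
\|\hat G-\hat G'\|_H\le L(r,\eps)\|G-G'\|_H
\]
(Theorem~\ref{thm:main}). The constant is very large. However, it does not depend
on $n$, $m$, $p$, the index, the location of the poles, the ratio
$\sv_1/\sv_{r+1}$ or any gap between singular values.
\item For Lipschitz families over a convex set of $d$ parameters, we obtain a
constant that is polynomial in $d$ and $1/\eps$ and logarithmic in $r$
(Theorem~\ref{thm:par}).
\item These results give up the factor $1+\eps$ in the first relation of
\eqref{eq:BW} and a term of order $r\sv_{r+1}$ in the second. We prove that every
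Lipschitz map has to do so, already for $m=p=1$ (Theorems~\ref{thm:eps}
and~\ref{thm:hinf}).
\end{enumerate}
All continuity statements concern transfer functions, not the matrices of a
realization.

Section~\ref{sec:basics} collects the tools. The reduction map is built in
Section~\ref{sec:map}, and parameter-dependent systems are treated in
Section~\ref{sec:par}. Section~\ref{sec:ex} contains the examples and
Section~\ref{sec:con} concludes.

\section{Mathematical Basics}\label{sec:basics}

Rational functions have real coefficients, and $\deg$ is the McMillan degree. If
a rational $F$ is bounded on $i\R$, then $\|F\|_\infty$ is its supremum norm
there and $[F]_+$ is its stable strictly proper part. We call $F$ anti-stable if
$[F]_+=0$.

The Hankel operator $H_G:L_2(0,\infty;\R^m)\to L_2(0,\infty;\R^p)$ is the
integral operator with kernel $h(t+t')$, where $h$ is the impulse response of
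$G_{sp}$. Its singular values are the $\sv_k(G)$, its rank is $\deg G_{sp}$, and
$\|G\|_H=\|H_G\|$. One has $\|[F]_+\|_H\le\|F\|_\infty$. The following
facts are taken from \cite{Glo}.

\begin{proposition}\label{prop:glover}
Let $G$ be rational, stable and strictly proper.
\begin{enumerate}
\item For each $j\ge0$ there is a rational $F$ with
$\|F\|_\infty\le\sv_{j+1}(G)$ and $\deg[G-F]_+\le j$.
\item There is a real matrix $D_0$ with $\|G-D_0\|_\infty\le\sum_k\sv_k(G)$.
\end{enumerate}
\end{proposition}

For operators, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and
$\langle\cdot,\cdot\rangle$ are the Hilbert--Schmidt norm and inner product. Let
$\HH$ be the $\|\cdot\|_F$-closure of the space of all $H_G$, and let
\[
\MM_j=\{H\in\HH:\operatorname{rank}H\le j\}.
\]
By Kronecker's theorem \cite{Pel}, $\MM_j$ consists of the $H_G$ with
$\deg G_{sp}\le j$. It is weakly closed in the Hilbert space $\HH$, because the
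rank condition is the vanishing of all minors of order $j+1$. Taking weak limits
in Proposition~\ref{prop:glover} gives
\begin{align}\label{eq:aak}
\min_{N\in\MM_j}\|H-N\|=\sv_{j+1}(H)\qquad(H\in\HH).
\end{align}

Lipschitz constants of maps on $\HH$ always refer to the operator norm. Each
$\sv_k$ is $1$-Lipschitz. We write
\[
\lip f(x)=\limsup_{y\to x}\frac{\|f(y)-f(x)\|}{\|y-x\|},
\]
with $y$ in the domain of $f$. These pointwise constants are submultiplicative
under composition. If $\lip f\le L$ everywhere on a convex set, then $f$ is
$L$-Lipschitz there. The symbol $C_0$ denotes absolute constants.

Let $X=\sum\sv_kw_kv_k^*$ be a singular value decomposition and let $f(0)=0$. Put
\[
f[X]=\sum f(\sv_k)w_kv_k^*,\qquad f(|X|)=\sum f(\sv_k)v_kv_k^*.
\]
The first lemma is a variant of a standard Hilbert--Schmidt estimate; compare
\cite{ACP}.

\begin{lemma}\label{lem:calc}
Let $f$ be $\ell$-Lipschitz with $f(0)=0$. Let $X$ and $X'$ be compact, each with
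at most $\nu$ singular values at which $f\ne0$. Then $\|f[X]-f[X']\|_F$ and
$\|f(|X|)-f(|X'|)\|_F$ are at most $2\ell\sqrt\nu\,\|X-X'\|$.
\end{lemma}

\begin{proof}
Let $\tilde X=\left[\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right]$. Then
$f[X]$ or $f(|X|)$ is a block of $f(\tilde X)$, if $f$ is extended as an odd or
even function, respectively. Take orthonormal eigenbases $(e_i)$ of $\tilde X$
and $(e_k')$ of $\tilde X'$, with eigenvalues $\lambda_i$ and $\lambda_k'$. Then
\[
|e_i^*(f(\tilde X)-f(\tilde X'))e_k'|
=|f(\lambda_i)-f(\lambda_k')|\,|e_i^*e_k'|
\le\ell\,|e_i^*(\tilde X-\tilde X')e_k'|.
\]
The left side vanishes outside $2\nu$ rows and $2\nu$ columns. Hence its squares
sum to at most $4\nu\ell^2\|X-X'\|^2$.
\end{proof}

\begin{lemma}\label{lem:schur}
Let $N$ have rank $j\ge1$, let $a=\sv_j(N)$, and let $V$ be compact with
$\|V\|\le a/4$. Let $V_{22}$ be the compression of $V$ to a map from $\ker N$ to
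$\ker N^*$. Then
\[
|\sv_{j+i}(N+V)-\sv_i(V_{22})|\le6\|V\|^2/a\qquad(i\ge1).
\]
\end{lemma}

\begin{proof}
Write
$N+V=\left[\begin{smallmatrix}M&V_{12}\\V_{21}&V_{22}\end{smallmatrix}\right]$.
Then $\sv_j(M)\ge3a/4$. Put $\eta=4\|V\|/(3a)\le1/3$ and
$S=V_{22}-V_{21}M^{-1}V_{12}$. We have $\|S-V_{22}\|\le\eta\|V\|$ and
$\|S\|\le\frac43\|V\|<\sv_j(M)$.

Block elimination turns $N+V$ into $\diag(M,S)$ by two triangular factors. These
factors and their inverses have norm at most $1+\eta$. So the difference in
question is at most $((1+\eta)^2-1)\|S\|+\eta\|V\|\le6\|V\|^2/a$.
\end{proof}

\section{Lipschitz Continuous Hankel-Norm Approximation}\label{sec:map}

We first build a Lipschitz retraction of $\HH$ onto $\MM_r$. Its error may be a
large multiple of $\sv_{r+1}$. We then precede it by small descent steps, which
decrease $\sv_{r+1}$ almost as fast as they move the operator.

\subsection{Projection in the Case of a Large Gap}

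The following argument is modeled on the one for sets of positive reach
\cite{Fed}. The required curvature bound comes from \eqref{eq:aak}.

\begin{lemma}\label{lem:proj}
Let $1\le j\le r$ and $\Omega_j=\{H\in\HH:300r\,\sv_{j+1}(H)<\sv_j(H)\}$. For
$H\in\Omega_j$, the rank-$j$ truncated singular value decomposition of $H$ has a
unique $\|\cdot\|_F$-nearest point $\pi_j(H)$ in $\MM_j$. It satisfies
\[
\|\pi_j(H)-H\|\le4\sqrt r\,\sv_{j+1}(H),\qquad
\sv_j(\pi_j(H))\ge\tfrac12\sv_j(H),\qquad
\lip\pi_j(H)\le8\sqrt r.
\]
\end{lemma}

\begin{proof}
Let $X$ be the truncation. A nearest point $N$ exists since $\MM_j$ is weakly
closed. Comparison with a minimizer in \eqref{eq:aak} gives
\[
\|X-N\|_F\le2\sqrt{2j}\,\sv_{j+1}(H)\le3\sqrt r\,\sv_{j+1}(H).
\]
The first two inequalities follow.

Let $H'$ be close to $H$, choose $X'$ and $N'$ accordingly, and put $V=N'-N$.
Then $\|V\|\le0.03\,\sv_j(H)$, so Lemma~\ref{lem:schur} applies both at $N$ and
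at $N'$. Let $a=\sv_j(N)$. Since $N+V$ has rank $j$, the lemma gives
$\|V_{22}\|\le6\|V\|^2/a$. Applied once more, it gives
\[
\sv_{j+1}(N+tV)\le6(t+t^2)\|V\|^2/a\qquad(0\le t\le1).
\]
The operator $N+tV\in\HH$ has rank at most $2r$. By \eqref{eq:aak}, its
$\|\cdot\|_F$-distance from $\MM_j$ is at most $\sqrt{3r}$ times this bound. The
minimality of $N$ therefore implies
\[
\|X-N\|_F\le\|X-N-tV\|_F+6\sqrt{3r}\,(t+t^2)\|V\|^2/a.
\]
Letting $t\to0$, we get
\[
\langle X-N,V\rangle\le6\sqrt{3r}\,\|X-N\|_F\|V\|^2/a\le\tfrac14\|V\|_F^2.
\]
In the same way, $\langle X'-N',-V\rangle\le\frac14\|V\|_F^2$. Adding the two
inequalities yields $\|V\|_F\le2\|X-X'\|_F$. For $H'=H$ this proves uniqueness.

Finally, $X=f[H]$ and $X'=f[H']$ for a $2$-Lipschitz $f$ that vanishes below
$\sv_j(H)/4$ and is the identity above $\sv_j(H)/2$. Lemma~\ref{lem:calc} gives
the last inequality.
\end{proof}

\subsection{Removing the Gap Condition}

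\begin{lemma}\label{lem:retr}
There is an $L_0$-Lipschitz map $\mathcal T:\HH\to\MM_r$ that is the identity on
$\MM_r$, with $\log L_0\le C_02^r\log(2r)$.
\end{lemma}

\begin{proof}
Put $\eta_r=1/(600r)$ and $\eta_j=\eta_{j+1}^2/(10^5r)$ for $j<r$. Let
$U_0=\HH$ and
\[
U_j=\{H\in\HH:\sv_{r+1}(H)\le\eta_j\sv_j(H)\}\qquad(1\le j\le r).
\]
All these sets contain $\MM_r$. We define maps $\mathcal T_j:U_j\to U_{j+1}$ for
$0\le j<r$ and $\mathcal T_r:U_r\to\MM_r$. Each is the identity on $\MM_r$. On
$U_r\setminus\MM_r\subset\Omega_r$ we take $\mathcal T_r=\pi_r$.

Let $j<r$ and $H\in U_j\setminus\MM_r$. Write $\eta=\eta_{j+1}$,
$\sv_k=\sv_k(H)$ and $b=\sv_{r+1}/\sv_{j+1}$. Let $\theta$ be $1$ for
$b\le\eta/8$, be $0$ for $b\ge\eta/4$, and be affine in $b$ in between. With
$\pi_0=0$, set
\[
\mathcal T_j(H)=
\begin{cases}
H,&b<\eta/8,\\
\pi_j(H)+\theta\,(H-\pi_j(H)),&b>\eta/16.
\end{cases}
\]
If $j\ge1$ and $b>\eta/16$, then $\sv_{j+1}/\sv_j<16\eta/(10^5r)$. Thus
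$H\in\Omega_j$ and the second formula makes sense. The formulas agree on their
overlap.

We check that $\mathcal T_j(H)\in U_{j+1}$. This is clear if $\theta\in\{0,1\}$,
and it follows from homogeneity if $j=0$. In the remaining case put $N=\pi_j(H)$
and $V=H-N$. By Lemma~\ref{lem:proj}, $\|V\|\le\sv_j(N)/4$ and
\[
6\|V\|^2/\sv_j(N)\le192r\,\sv_{j+1}^2/\sv_j\le\eta\sv_{j+1}/8.
\]
Lemma~\ref{lem:schur}, applied to $V$ and to $\theta V$, gives
\[
|\sv_k(N+\theta V)-\theta\sv_k|\le\theta\eta\sv_{j+1}/4\qquad(k>j).
\]
Since $b<\eta/4$, we obtain
\[
\sv_{r+1}(N+\theta V)\le\theta\eta\sv_{j+1}/2\le\eta\,\sv_{j+1}(N+\theta V),
\]
as required.

Where $b>\eta/16$, we have $\lip\theta\le16/(\eta\sv_{j+1})$. Hence
$\lip\mathcal T_j\le72\sqrt r/\eta$ off $\MM_r$. The same bound holds on $\MM_r$,
because $\|\mathcal T_j(H)-H\|\le32\sqrt r\,\sv_{r+1}(H)/\eta$ on $U_j$. In the
same way, $\lip\mathcal T_r\le8\sqrt r$.

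The composition $\mathcal T=\mathcal T_r\circ\dots\circ\mathcal T_0$ is defined
on the convex set $\HH$. So the product of these bounds is a Lipschitz constant
for it. The estimate for $L_0$ follows from
$\eta_j\ge(10^5r)^{-2^{r-j+1}}$.
\end{proof}

\subsection{A Descent Step for the Singular Value}

For $0<\delta\le1/8$ put
\[
q=\delta^2/64,\quad t=\delta q^r/32,\quad\tau=(1-t)/t,\quad
w=q^r/3,\quad\lambda=\delta^2/(32r).
\]
Let $s_\rho(x)=\max\{x-\rho,0\}$. Then $Z-s_\rho[Z]$ is the
$\|\cdot\|_F$-projection of $Z$ onto the operator norm ball of radius $\rho$.
Consequently, $\frac12\|s_\rho[Z]\|_F^2$ is convex in $Z$. Its gradient
$s_\rho[Z]$ is monotone and nonexpansive in $\|\cdot\|_F$.

Let $g$ be $1$ on $[0,1]$, be $0$ on $[1+w,\infty)$, and be affine in between.
For $H\in\HH$ with $\sv=\sv_{r+1}(H)>0$, define
\[
X=s_{2\sv}[H],\qquad Y=H-X,\qquad\Pi=I-(1-g)(|H|/\sv).
\]
The operators $X$ and $I-\Pi$ have rank at most $r$. Moreover,
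\begin{align}\label{eq:XY}
X\Pi=0,\qquad\|Y\|\le2\sv,\qquad\sv_{r+1}(Y)\le\sv,\qquad
\|Y\Pi\|=\|H\Pi\|\le\sv.
\end{align}
Let $N(H)$ be the unique minimizer over $N\in\HH$ of the strongly convex
functional
\begin{align}\label{eq:J}
\mathcal J(N)=\lambda\|N-X\|_F^2+\bigl\|s_{(1+\delta)\sv}[H-N]\bigr\|_F^2
+\bigl\|s_{(\tau+\delta)\sv}[(\tau H+N)\Pi]\bigr\|_F^2.
\end{align}
No rank constraint is imposed. If $\sv=0$, put $N(H)=H$. The descent step is
\[
\mathcal S(H)=(1-t)H+tN(H).
\]

\begin{lemma}\label{lem:step}
The map $\mathcal S:\HH\to\HH$ is $(2/\delta)^{C_0r}$-Lipschitz, and
\[
\|\mathcal S(H)-H\|\le t(1+2\delta)\sv_{r+1}(H),\qquad
\sv_{r+1}(\mathcal S(H))\le\bigl(1-t(1-2\delta)\bigr)\sv_{r+1}(H).
\]
\end{lemma}

\begin{proof}
\emph{A comparison point.} For the two inequalities we may scale so that
$\sv=1$. Let $j\in\{0,\dots,r\}$ be the smallest index with
$\sv_{j+1}^2\le1+q^{j+1}$. By \eqref{eq:aak}, there is an $N_*\in\MM_j$ with
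$\|H-N_*\|=\gamma:=\sv_{j+1}\le1+\delta$.

Let $u=\Pi u'$ with $|u'|\le1$, and put $e=1-|Hu|^2\in[0,1]$. We claim that
\begin{align}\label{eq:Nu}
|N_*u|^2\le16q+16q^{-r}e.
\end{align}
This is trivial for $j=0$. For $j\ge1$ we have $\sv_j^2>1+q^j\ge(1+w)^2$. So $u$
is orthogonal to the span $\mathcal V$ of the first $j$ right singular vectors of
$H$.

Since $\gamma<\sv_j$, the operator $N_*$ is injective on $\mathcal V$, and
therefore maps $\mathcal V$ onto its whole range. Choose $x\in\mathcal V$ with
$N_*x=N_*u$. Then $|H(u-x)|\le\gamma|u-x|$. As $u\perp x$ and $Hu\perp Hx$, this
gives
\[
(1-\gamma^2/\sv_j^2)|Hx|^2\le|Hx|^2-\gamma^2|x|^2
\le\gamma^2|u|^2-|Hu|^2\le q^{j+1}+e.
\]
Here $1-\gamma^2/\sv_j^2\ge q^j/4$. Also $|N_*u|=|N_*x|\le2|Hx|$. This proves
\eqref{eq:Nu}. It follows that
\begin{align*}
|((1-t)H+tN_*)u|
&\le1-t-e/4+4t\sqrt q+4tq^{-r/2}\sqrt e\\
&\le1-t+4t\sqrt q+16t^2q^{-r}=1-t+t\delta.
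\end{align*}
Hence the last two terms of \eqref{eq:J} vanish at $N_*$.

\emph{The two inequalities.} The operator $N_*-X$ has rank at most $2r$ and norm
at most $4$. Thus $\mathcal J(N(H))\le32r\lambda=\delta^2$. After undoing the
scaling, the three terms of \eqref{eq:J} give, with $W=N(H)-X$,
\begin{align}\label{eq:W}
\|W\|_F^2\le32r\sv^2,\quad\|H-N(H)\|\le(1+2\delta)\sv,\quad
\|\mathcal S(H)\Pi\|\le(1-t+2t\delta)\sv.
\end{align}
Since $I-\Pi$ has rank at most $r$, both inequalities follow.

\emph{Lipschitz continuity.} Mark the quantities belonging to $H'$ by a prime.
Put $\Delta=\|H-H'\|$ and assume $\sv\le\sv'$. If $\sv'\ge2\sv$, then
$\sv'\le2\Delta$, and \eqref{eq:W} gives $\|N(H)-N(H')\|\le7\Delta$.

Otherwise scale both operators so that $\frac12<\sv\le\sv'=1$. Below, $c$ denotes
quantities bounded by $(2/\delta)^{C_0r}$. First raise $\sv$ to $\sv'$ with $H$
fixed, which affects at most $r$ singular values. Then pass from $H$ to $H'$ by
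Lemma~\ref{lem:calc}. This shows
\begin{align}\label{eq:data}
\|X-X'\|_F+\|\Pi-\Pi'\|_F+\|Y-Y'\|\le c\Delta.
\end{align}
In terms of $W=N-X$, half the gradient of \eqref{eq:J} is
\[
\Gamma(W)=\lambda W-s_{(1+\delta)\sv}[Y-W]
+s_{(\tau+\delta)\sv}[(\tau Y+W)\Pi]\,\Pi.
\]
This map is $\lambda$-strongly monotone and $3$-Lipschitz in $\|\cdot\|_F$.

We compare $\Gamma(W')$ with $\Gamma'(W')$. By \eqref{eq:W},
$\sv_i(W')\le\sqrt{32r/i}$. So \eqref{eq:XY} and Weyl's inequality show that each
of the four operators to which some $s_\rho$ is applied has at most
$\nu=r+128r/\delta^2$ singular values above its threshold $\rho$. For a
corresponding pair $Z,Z'$ of these operators, with thresholds $\rho\le\rho'$,
Lemma~\ref{lem:calc} and \eqref{eq:data} give
\[
\|s_\rho[Z]-s_{\rho'}[Z']\|_F
\le\sqrt\nu\,(\rho'-\rho)+2\sqrt\nu\,\|Z-Z'\|\le c\Delta.
\]
Using \eqref{eq:data} also for the last factor $\Pi$, we get
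$\|\Gamma(W')-\Gamma'(W')\|_F\le c\Delta$.

At the minimizers, $\Gamma(W)$ and $\Gamma'(W')$ are orthogonal to $\HH$, and so
to $(W-W')+(X-X')$. With $\omega=\|W-W'\|_F$, we conclude that
\begin{align*}
\lambda\omega^2&\le\langle\Gamma(W)-\Gamma(W'),W-W'\rangle\\
&=\langle\Gamma'(W')-\Gamma(W'),W-W'\rangle
-\langle\Gamma(W)-\Gamma'(W'),X-X'\rangle\\
&\le c\Delta\omega+(3\omega+c\Delta)c\Delta.
\end{align*}
Therefore $\omega\le c\Delta$, and hence $\|N(H)-N(H')\|\le c\Delta$.
\end{proof}

\subsection{The Reduction Map for Descriptor Systems}

Take $\delta=\eps/8$ and $k_*=\lceil2t^{-1}\log((1+L_0)/\delta)\rceil$. Define
\[
\cR=\mathcal T\circ\mathcal S^{k_*}:\HH\to\MM_r.
\]
For a descriptor system $G=G_{sp}+P$, let $G_h$ be the stable strictly proper
function with Hankel operator $\cR(H_G)$, and put $\hat G=G_h+P$.

\begin{theorem}\label{thm:main}
Let $r\ge1$ and $0<\eps\le1$. For all c-stable descriptor systems $G$ and $G'$
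with $m$ inputs and $p$ outputs, of any order and index, the following holds.
\begin{enumerate}
\item $\hat G$ has the polynomial part of $G$ and a c-stable realization of order
at most $r+\ell_\infty$.
\item $\|G-\hat G\|_H\le(1+\eps)\sv_{r+1}(G)$.
\item For some real matrix $D_0$,
\[
\|G-\hat G-D_0\|_\infty\le2r(1+\eps)\sv_{r+1}(G)+\sum_{k>r}\sv_k(G).
\]
\item $\|\hat G-\hat G'\|_H\le L(r,\eps)\|G-G'\|_H$, where
$L(r,\eps)\le\exp\bigl((2/\eps)^{C_0r}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Generalized balanced truncation realizes $P$ with order $\ell_\infty$ and without
finite eigenvalues \cite{Sty,BW}. Its direct sum with a minimal realization of
$G_h$ proves part~1.

Let $H=H_G$, $\sv=\sv_{r+1}(H)$ and $H_k=\mathcal S^k(H)$. By
Lemma~\ref{lem:step} and a geometric series,
\[
\|H_{k_*}-H\|\le\frac{1+2\delta}{1-2\delta}\,\sv,\qquad
\sv_{r+1}(H_{k_*})\le e^{-k_*t/2}\sv\le\frac{\delta\sv}{1+L_0}.
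\]
Since $\mathcal T$ fixes $\MM_r$, \eqref{eq:aak} gives
\[
\|\mathcal T(H_{k_*})-H_{k_*}\|\le(1+L_0)\sv_{r+1}(H_{k_*})\le\delta\sv.
\]
The total error is at most $(1+8\delta)\sv$, which is part~2.

The first $2r$ singular values of $H-\cR(H)$ are at most $(1+\eps)\sv$. For
$k>2r$, the $k$-th is at most $\sv_{k-r}(H)$. So part~3 follows from
Proposition~\ref{prop:glover}.

Finally, $\cR$ has Lipschitz constant at most $L_0(2/\delta)^{C_0rk_*}$, and
$k_*\le(2/\eps)^{C_0r}$. This gives part~4.
\end{proof}

For large systems, the GHNA is computed from an intermediate balanced truncation
$G_b$ with $n_b$ finite poles \cite[Section~4.1]{BW}. For the present map, part~4
bounds the effect of this replacement on the reduced model itself:
\[
\|\hat G-\hat G_b\|_H\le2L(r,\eps)\sum_{k>n_b}\sv_k(G).
\]
Algorithm~\ref{alg} lists the steps of the construction. Its minimizations take
place in an infinite-dimensional space, and we do not claim that it is efficient.

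\begin{algorithm}[ht]
\caption{Lipschitz Continuous Hankel-Norm Approximation}\label{alg}
\begin{algorithmic}[1]
\State Split $G=G_{sp}+P$ and set $H=H_G$.
\State Repeat $k_*$ times: minimize \eqref{eq:J} and replace $H$ by
$\mathcal S(H)$.
\State For $j=0,\dots,r$, replace $H$ by $\mathcal T_j(H)$.
\State Realize $H$ minimally and couple the result with the reduced fast
subsystem.
\end{algorithmic}
\end{algorithm}

\section{A Method for Parameter-Dependent Systems}\label{sec:par}

A much smaller constant is possible if only one family of systems has to be
reduced. Linear interpolation of local reduced transfer functions, as in
\cite{BB}, adds their orders. We use a linear fractional interpolation that does
not increase the order.

\subsection{Interpolation of Error Functions}

The next lemma rests on the description of suboptimal solutions due to Ball and
Helton \cite{BH} and Ball and Ran \cite{BR}. What we need in addition is the
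estimate in part~2.

\begin{lemma}\label{lem:blend}
Let $G$ be rational, stable and strictly proper. Let $\gamma>0$ and $0<c\le1$.
Suppose that $j$ Hankel singular values of $G$ exceed $\gamma$ and that the others
are at most $(1-c)\gamma$. Then there is a rational $F_0$ with
$\deg[G-F_0]_+\le j$, and for each $\omega\in\R\cup\{\infty\}$ there are self-maps
$\beta_\tau$, $0\le\tau\le1$, of the ball
$\{F\in\mathbb C^{p\times m}:\|F\|<\gamma\}$ with the following properties.
\begin{enumerate}
\item $\beta_\tau(F)$ is smooth in $(\tau,F)$ and holomorphic in $F$. Also,
$\beta_0(F)=F$ and $\beta_1(F)=F_0(i\omega)$.
\item If $\|F\|\le(1-\delta)\gamma$ with $0<\delta\le1$, then
$\|\partial_\tau\beta_\tau(F)\|\le168\,\gamma\,\delta^{-2}\log(1+1/c)$.
\item If $F$ is rational with $\|F\|_\infty<\gamma$, then the function
$\beta_\tau(F)$, formed frequency by frequency, is rational, and
$\deg[G-\beta_\tau(F)]_+\le\deg[G-F]_+$.
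\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{The Parametric Approximation}

\begin{theorem}\label{thm:par}
Let $r\ge1$ and $0<\eps\le1$, and let $\mathcal P\subset\R^d$ be convex. Let
$G(\mu)$, $\mu\in\mathcal P$, be c-stable descriptor systems with $m$ inputs and
$p$ outputs such that $\|G(\mu)-G(\mu')\|_H\le M|\mu-\mu'|_\infty$. Then there
are models $\hat G(\mu)$ that satisfy parts 1--3 of Theorem~\ref{thm:main} for
every $\mu$, and
\[
\|\hat G(\mu)-\hat G(\mu')\|_H
\le C_0\,d^7\eps^{-4}\log(2dr/\eps)\,M|\mu-\mu'|_\infty.
\]
\end{theorem}

\begin{proof}
The polynomial parts are carried over unchanged, so let $G(\mu)$ be strictly
proper. Rescale the parameter so that $M=1$. Put $\sv(\mu)=\sv_{r+1}(G(\mu))$,
$K=2(d+1)$ and $\delta=\eps/(13K)$. Where $\sv(\mu)=0$, set
$\hat G(\mu)=G(\mu)$.

\emph{A cover.} We use a colored cover of Whitney type, as is customary for
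Lipschitz extensions \cite{LS}. For $k\in\mathbb Z$ and $a\in\{0,\dots,d\}$, take
the cubic grid of mesh $h_k=\delta2^{k-1}$, shifted by $ah_k/(d+1)$ in every
coordinate. Let $\chi$ be $1$ on $[1,2]$, be $0$ outside $(3/4,5/2)$, and be
affine in between. For each open cube $Z$ of the grid put
\[
\psi(\mu)=\min\bigl\{\chi(2^{-k}\sv(\mu)),\;K\dist(\mu,\R^d\setminus Z)/h_k\bigr\}.
\]
If $Q=\{\psi>0\}$ is not empty, we call it a cell and write $\psi_Q=\psi$. Its
color is $(a,k\bmod2)$, and the colors are numbered $1,\dots,K$.

Cells of the same color are disjoint. The function $\psi_Q$ is
$K/h_k$-Lipschitz, and $\frac15\delta\sv<h_k<\frac23\delta\sv$ on $Q$. Each
coordinate of a point is at distance less than $h_k/K$ from the grid for at most
one $a$. Hence, wherever $\sv>0$, some $\psi_Q$ equals $1$.

For each cell choose $\mu_Q\in Q$, and put $G_Q=G(\mu_Q)$ and
$\sv_Q=\sv(\mu_Q)$. Let $i$ be the color of $Q$. The interval from
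$(1+11i\delta)\sv_Q$ to $(1+(11i+1)\delta)\sv_Q$ contains at most $r$ singular
values of $G_Q$. So it has an open subinterval of length $\delta\sv_Q/(r+1)$
without any. Let $\gamma_Q$ be the midpoint of this subinterval. Then
Lemma~\ref{lem:blend} applies to $G_Q$ and $\gamma_Q$, with $j\le r$ and
$c=\delta/(4r+4)$, and provides maps $\beta^Q_\tau$. On $Q$ we have
\begin{align}\label{eq:gamma}
(1+(11i-2)\delta)\sv\le\gamma_Q\le(1+(11i+3)\delta)\sv\le2\sv.
\end{align}

By Proposition~\ref{prop:glover} with $j=0$, there are rational $S_{QQ'}$ with
$[S_{QQ'}]_+=G_Q-G_{Q'}$ and $\|S_{QQ'}\|_\infty\le\|G_Q-G_{Q'}\|_H$. Put
$\alpha_Q=\psi_Q/\sum_{Q'}\psi_{Q'}$ and
\[
\bar G(\mu)=\sum_{Q'}\alpha_{Q'}(\mu)G_{Q'},\qquad
S_Q(\mu)=\sum_{Q'}\alpha_{Q'}(\mu)S_{QQ'}\quad(\mu\in Q).
\]
Then
\[
\|G-\bar G\|_H\le\delta\sv,\qquad[S_Q]_+=G_Q-\bar G,\qquad
\|S_Q\|_\infty\le\tfrac43\delta\sv.
\]
The vector $(\alpha_Q)$ has pointwise Lipschitz constant $O(K^2/(\delta\sv))$ in
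the $1$-norm. Therefore $\lip\bar G=O(K^2)$ in $\|\cdot\|_H$ and
$\lip S_Q=O(K^2)$ in $\|\cdot\|_\infty$.

\emph{The construction.} Fix $\mu$ with $\sv=\sv(\mu)>0$. Let $a_i$ be the
maximum of the $\psi_Q$ of color at most $i$, so that $a_0=0$ and $a_K=1$. Put
$\theta_i=i/(K+1)$, and let $\tau_i$ be $2(K+1)(\theta_i-a_{i-1})$ clipped to
$[0,1]$. Then $\lip\tau_i=O(K^2/(\delta\sv))$.

Let $i_0\le K$ be the largest index with $a_{i_0-1}\le\theta_{i_0-1}$. Then
$\tau_{i_0}=1$, and $a_i>\theta_i$ for all $i\ge i_0$. Call $i\ge i_0$ active if
$a_{i-1}\le\theta_i$. In that case $a_i>a_{i-1}$, so $\mu$ lies in a cell $Q_i$
of color $i$. Start with $F=0$ and, for the active $i$ in increasing order, apply
\begin{align}\label{eq:rec}
F\longmapsto\beta^{Q_i}_{\tau_i}(F+S_{Q_i})-S_{Q_i}.
\end{align}

Put $\rho_i=(1+(11i+6)\delta)\sv$. By \eqref{eq:gamma}, step $i$ maps the open
ball of radius $\rho_{i-1}$ holomorphically into the ball of radius
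$\rho_i-\delta\sv$. Its actual input has norm at most $\rho_{i-1}-\delta\sv$, so
that $\|F+S_{Q_i}\|\le(1-\delta)\gamma_{Q_i}$. These statements remain true for
arbitrary values $\tau_i\in[0,1]$ and $\|S_{Q_i}\|\le2\delta\sv$.

With the final $F$, define $\hat G(\mu)=[\bar G-F]_+$. Note that
$[\bar G-F]_+=[G_{Q_i}-(F+S_{Q_i})]_+$ at every stage. By
Lemma~\ref{lem:blend}, the degree of this function is at most $r$ after step
$i_0$ and never increases afterwards. Also,
\[
\|G(\mu)-\hat G(\mu)\|_H\le\delta\sv+\|F\|_\infty\le\rho_K\le(1+\eps)\sv.
\]
Parts 1--3 of Theorem~\ref{thm:main} follow as before.

\emph{The Lipschitz constant.} For $\mu'$ near $\mu$ we have
$i_0(\mu')\le i_0(\mu)$ and $\tau_{i_0(\mu)}(\mu')=1$. So earlier steps have no
effect. Later indices that are inactive at $\mu$ stay inactive. An index that
becomes inactive has $\tau_i(\mu')=0$, and then \eqref{eq:rec} is the identity.
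Thus near $\mu$ the function $F$ is given by one fixed composition, in which only
the $\tau_i$ and $S_{Q_i}$ vary.

By Cauchy's estimate, the composition of \emph{all} steps after step $i$ has
derivative at most $2/\delta$ at the output of step $i$. So the contributions of
the steps add up instead of multiplying. Put $\ell=\log(1+1/c)$. The derivative
of step $i$ with respect to $\tau_i$ is $O(\sv\delta^{-2}\ell)$ by
Lemma~\ref{lem:blend}. Its derivative with respect to $S_{Q_i}$ is at most
$2/\delta$ by Cauchy's estimate. All these bounds are uniform in the frequency.
Hence
\[
\lip F\le K\cdot\frac2\delta\cdot
O\Bigl(\frac{\sv\ell}{\delta^2}\cdot\frac{K^2}{\delta\sv}+\frac{K^2}{\delta}\Bigr)
=O(K^3\delta^{-4}\ell),
\]
and the same bound holds for $\lip\hat G(\mu)$. At zeros of $\sv$, the error
estimate gives $\lip\hat G\le3$. Since $\mathcal P$ is convex, the proof is
complete.
\end{proof}

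\section{Examples}\label{sec:ex}

In this section $m=p=1$. A reduction map assigns to each stable rational $G$ a
stable $\hat G$ of degree at most $r$. Constant terms are disregarded.

\subsection{A Crossing of Two Singular Values}

Let $z=(1-s)/(1+s)$ and $G_\mu=z^2+\mu z$. Then
$\|G_\mu-G_{-\mu}\|_H=2|\mu|$.

\begin{theorem}\label{thm:eps}
Let $r=1$ and $0\le\eps\le1/8$. Suppose that a reduction map satisfies
$\|G-\hat G\|_H\le(1+\eps)\sv_2(G)$ for all $G$. Then
\[
\|\hat G_\mu-\hat G_{-\mu}\|_H\ge3/64
\qquad\text{whenever }0<\mu\le1/2\text{ and }\mu^3\ge\eps.
\]
So the map is discontinuous if $\eps=0$, and it has no Lipschitz constant below
$\eps^{-1/3}/43$ if $\eps>0$.
\end{theorem}

\begin{proof}
In the Laguerre basis $\sqrt2z^k/(1+s)$, the Hankel operator of $G_\mu$ is
$\left[\begin{smallmatrix}\mu&1\\1&0\end{smallmatrix}\right]$, bordered by zeros.
Its non-zero eigenvalues are $\sv_1$ and $-\sv_2$, where $\sv_1-\sv_2=\mu$ and
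$\sv_2\le1\le\sv_1$. The unit eigenvectors $v_1$ and $v_2$ are proportional to
$(\sv_1,1)$ and $(1,-\sv_1)$.

The Hankel operator of $\hat G_\mu$ is $c\,kk^T$, with $c\in\R$,
$k=\sqrt{1-\lambda^2}\,(1,\lambda,\lambda^2,\dots)$ and $|\lambda|<1$. Testing the
error on $v_1$ and $v_2$ gives
\[
c(k^Tv_1)^2\ge\mu-\eps\ge\tfrac34\mu,\qquad c(k^Tv_2)^2\le\eps\le\mu^3.
\]
Dividing, we get
$|1-\sv_1\lambda|\le\frac{2}{\sqrt3}\mu|\sv_1+\lambda|\le3\mu$, and so
$1-\lambda\le4\mu$. Then $(k^Tv_1)^2\le1-\lambda^4\le16\mu$, which yields
$c\ge3/64$.

By the symmetry $G(z)\mapsto-G(-z)$, the Hankel operator of $\hat G_{-\mu}$ is
negative semidefinite. The difference of the two operators therefore has norm at
least $c$.
\end{proof}

\subsection{Widely Separated Time Scales}

For systems of degree $r+1$, the $\mathcal H_\infty$ bound in \eqref{eq:BW} is
$2\sv_{r+1}$, while Theorem~\ref{thm:main} gives $(2r(1+\eps)+1)\sv_{r+1}$. The
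next result shows that the latter is optimal up to the factor $2(1+\eps)$ among
Lipschitz maps. In particular, no Lipschitz map retains the
$\mathcal H_\infty$ bound in \eqref{eq:BW} if $r\ge2$. The systems are of the
kind classically used to show that tail bounds are tight \cite{Glo}.

\begin{theorem}\label{thm:hinf}
Suppose that a reduction map is Lipschitz continuous in $\|\cdot\|_H$ and fixes
all systems of degree at most $r$. Then for each $\kappa<r+1$ there is a $G$ of
degree $r+1$ with
\[
\min_{D_0}\|G-\hat G-D_0\|_\infty>\kappa\,\sv_{r+1}(G).
\]
\end{theorem}

\begin{proof}
Let $L\ge1$ be a Lipschitz constant and let
$\Sigma=\{x\in\R^{r+1}:x\ge0,\ \sum x_i=1\}$. Fix $\delta>0$ and a $\delta$-net
of $\Sigma$ in the $1$-norm, with $\nu$ points. For large $\Lambda$ put
\[
a_i=\Lambda^{2i(r\nu+1)},\qquad G_x(s)=\sum_{i=1}^{r+1}\frac{2a_ix_i}{s+a_i}.
\]
Then $\|G_x-G_{x'}\|_H\le|x-x'|_1$ and $\sv_{r+1}(G_x)\le\min_ix_i\le1/(r+1)$.
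Take $\hat G_x$ strictly proper. By Proposition~\ref{prop:glover},
$\|\hat G_x\|_\infty\le2rL$.

The reduced models at the net points have at most $r\nu$ poles altogether. So for
$1\le i\le r$ there is an interval
$(b_i/\Lambda,b_i\Lambda)\subset(a_i,a_{i+1})$ that contains none of their moduli.
Put $b_0=0$, $b_{r+1}=\infty$ and
\[
I_i=(b_{i-1}/\Lambda,b_i\Lambda),\qquad
y_i(F)=\tfrac12\bigl(F(b_{i-1})-F(b_i)\bigr)\qquad(1\le i\le r+1).
\]
Proposition~\ref{prop:glover} gives $|y_i(F)|\le\deg F\cdot\|F\|_H$ for stable
$F$.

Suppose that $F=\hat G_x$ has no pole with modulus in $I_i$. Let $p_k$ be its
poles. In the left half-plane, the maximum principle gives
\[
|F(s)|\le\|F\|_\infty\prod_k\frac{|s+\bar p_k|}{|s-p_k|}.
\]
Hence $|F|\le3^r\cdot2rL$ for $2b_{i-1}/\Lambda\le|s|\le b_i\Lambda/2$. The
Laurent expansion then shows $|y_i(F)|=O(3^rrL/\Lambda)$. We fix $\Lambda$, in
terms of $r$, $L$ and $\delta$ only, so that this is at most $\delta$.

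Consider the closed sets
\[
\Sigma_i=\{x\in\Sigma:|y_i(\hat G_x)|\le(2rL+1)\delta\}.
\]
At a net point, each pole modulus lies in only one $I_i$, so some $I_i$ contains
none. Thus the $\Sigma_i$ cover $\Sigma$. If $x_i=0$, then $\hat G_x=G_x$ has no
pole with modulus in $I_i$. Thus $\Sigma_i$ contains the facet $x_i=0$.

It follows that the $\Sigma_i$ have a common point. Indeed, otherwise the
normalized vector $(\dist(x,\Sigma_i))_i$ would map $\Sigma$ into its boundary and
each face into itself, contrary to Brouwer's theorem. At a common point $x$, for
every $D_0$,
\[
\|G_x-\hat G_x-D_0\|_\infty\ge\Bigl|\sum_iy_i(G_x-\hat G_x)\Bigr|
\ge1-(r+1)(2rL+1)\delta.
\]
For small $\delta$ the right side is positive and exceeds $\kappa/(r+1)$. Since
the error is not zero, $G_x$ has degree $r+1$.
\end{proof}

\section{Conclusion}\label{sec:con}

For c-stable descriptor systems, the discontinuity of the Hankel-norm
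approximation can be removed without extra states, at the cost of an arbitrarily
small relative increase of the Hankel error. The resulting map has a Lipschitz
constant that depends only on $r$ and $\eps$. Some increase of the Hankel error is
necessary, and so is a term of order $r\sv_{r+1}$ in the $\mathcal H_\infty$
bound.

Two questions are left open. We do not know whether $L(r,\eps)$ can be made
polynomial in $r$ and $1/\eps$, as it can for families with a fixed number of
parameters. We also have no efficient implementation for large sparse systems.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:blend}]
Scale so that $\gamma=1$. Proposition~\ref{prop:glover} provides $F_0$ with
$\|F_0\|_\infty\le1-c$ and $\deg[G-F_0]_+\le j$.

\emph{An indefinite all-pass function.} Let $G(s)=C(sI-A)^{-1}B$ be a minimal
realization with Gramians $\mathcal G_c$ and $\mathcal G_o$. Put
\[
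J=\diag(I_p,-I_m),\quad\mathcal A=\diag(A,-A^T),\quad
\mathcal C=\diag(C,B^T),\quad
\mathcal G=\begin{bmatrix}\mathcal G_o&I\\I&\mathcal G_c\end{bmatrix}.
\]
The matrix $\mathcal G$ is invertible because $1$ is not a Hankel singular value.
Define
\[
\Theta(s)=I-\mathcal C(sI-\mathcal A)^{-1}\mathcal G^{-1}\mathcal C^TJ,\qquad
V=\begin{bmatrix}I&-G\\0&I\end{bmatrix}\Theta.
\]
The Lyapunov equations say that
$\mathcal A^T\mathcal G+\mathcal G\mathcal A=-\mathcal C^TJ\mathcal C$. This gives
$\Theta J\Theta^*=J$, and hence $\Theta^*J\Theta=J$, on $i\R$. It also gives
$\det\Theta=\det(sI+\mathcal A^T)/\det(sI-\mathcal A)=1$. Next, we have
\[
G(s)B^T(sI+A^T)^{-1}=C\mathcal G_c(sI+A^T)^{-1}-C(sI-A)^{-1}\mathcal G_c
\]
and $[I,\ \mathcal G_c]\,\mathcal G^{-1}=[0,\ I]$. These identities show that the
stable terms of $V$ cancel. So $V$ is anti-stable. Since $\det V=1$, so is
$V^{-1}$.

As $\Theta$ is $J$-unitary, the relation
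\begin{align}\label{eq:lft}
\Theta\begin{bmatrix}\Phi\\I\end{bmatrix}=\begin{bmatrix}F\\I\end{bmatrix}X,
\qquad X=\Theta_{21}\Phi+\Theta_{22},
\end{align}
defines at each frequency a biholomorphic map $\Phi\mapsto F$ of the open unit
ball onto itself, with $X$ invertible. Let $\Phi_0$ and $X_0$ belong to $F_0$.
Given $F$, let $F^t$ and $X^t$ belong to $\Phi^t=(1-t)\Phi+t\Phi_0$. Set
\[
\beta_\tau(F)=F^{t},\qquad t=c\bigl((1+1/c)^\tau-1\bigr).
\]
Part~1 and the rationality in part~3 are immediate.

\emph{The degree.} Let $\mathcal H_-$ be the Hardy space $\mathcal H_2$ of the
left half-plane. For a rational $R$ that is bounded on $i\R$, the subspace
\[
\mathcal K(R)=\{u\in\mathcal H_-:Ru\in\mathcal H_-\}
\]
has codimension $\deg[R]_+$ in $\mathcal H_-$. By \eqref{eq:lft},
$V\left[\begin{smallmatrix}\Phi\\I\end{smallmatrix}\right]
=\left[\begin{smallmatrix}F-G\\I\end{smallmatrix}\right]X$. Since $V$ and
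$V^{-1}$ preserve $\mathcal H_-$, we get $\mathcal K(G-F)=X\mathcal K(\Phi)$.

Let $\Psi$ be anti-stable with $\|\Psi\|_\infty<1$, and consider the path
$(1-t)\Phi+t\Psi$. Along this path, the space $\mathcal K$ contains
$\mathcal K(\Phi)$. Multiplication by the corresponding factors $X$ is therefore a
norm-continuous family of operators $\mathcal K(\Phi)\to\mathcal H_-$, each bounded
below. By stability of the Fredholm index, their ranges all have codimension
$\deg[G-F]_+$. Hence the degree along the path is at most its initial value.
Part~3 follows once $\Phi_0$ is known to be anti-stable.

To see this, apply the argument to $\Phi=\Phi_0$ and $\Psi=0$. It shows that
$\Theta_{22}\mathcal K(\Phi_0)$ has codimension at most $j$. This space is
contained in $\Theta_{22}\mathcal H_-=\mathcal K(G-\Theta_{12}\Theta_{22}^{-1})$.
The latter has codimension at least $j$, because
$\|\Theta_{12}\Theta_{22}^{-1}\|_\infty<1$ and $j$ singular values of $G$ exceed
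$1$. So the two spaces coincide, and $\mathcal K(\Phi_0)=\mathcal H_-$.

\emph{The derivative.} Fix a frequency. Put $Y=X_0X^{-1}$, $Z=(1-t)I+tY$ and
$W=I-F^*F_0$. By \eqref{eq:lft}, $X^t=ZX$ and
\[
F^t=F_0+(1-t)(F-F_0)Z^{-1},\qquad\partial_tF^t=-(F-F_0)YZ^{-2}.
\]
The $J$-unitarity of $\Theta$ gives $I-\Phi^*\Phi_0=X^*WYX$, and likewise for the
pairs $(\Phi,\Phi)$ and $(\Phi_0,\Phi_0)$. Let $\operatorname{Re}$ denote the
Hermitian part. From
\[
2\operatorname{Re}(I-\Phi^*\Phi_0)\ge(I-\Phi^*\Phi)+(I-\Phi_0^*\Phi_0)
\]
we then obtain
\[
2\operatorname{Re}(WY)\ge I-F^*F+Y^*(I-F_0^*F_0)Y\ge\delta I+cY^*Y.
\]
We also have $\|W\|\le2$ and $\operatorname{Re}W\ge\delta I$. Consequently,
$\|Y\|\le4/c$ and $\operatorname{Re}(WZ)\ge\frac\delta2I$, so that
$\|Z^{-1}\|\le4/\delta$.

Since $tYZ^{-1}=I-(1-t)Z^{-1}$, it follows that
$(t+c)\|YZ^{-1}\|\le5/\delta+16/\delta$. Therefore
\[
\|\partial_tF^t\|\le\frac{168}{\delta^2(t+c)}.
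\]
Part~2 follows from $dt/d\tau=(t+c)\log(1+1/c)$.
\end{proof}

\end{document}
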